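\documentclass[5p]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}
\usepackage{hyperref}

\newdefinition{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\psiV}{\psi_{\mathcal{V}}}
\newcommand{\one}{\bm{1}}
\newcommand{\Lone}{\ensuremath{\mathcal{L}_1}}
\newcommand{\Linfty}{\ensuremath{\mathcal{L}_\infty}}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\Co}{\mathbf{Co}}

\begin{document}

\title{An Elementary Proof of Polyhedral Bounds on $\Lone$ and $\Linfty$
Incremental Gains of Systems with Polytopic Jacobians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
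We consider systems $\dot{x}=f(x)+Bw$, $z=Cx$ whose Jacobian stays in a
polytope of matrices. Kousoulidis and Forni showed that a set of matrix
conditions on the vertices of a polytope makes its gauge a storage function
and bounds the incremental $\Lone$ gain. We give a shorter proof of this
theorem under the same assumptions. The conditions supply a feasible point
for the linear program that defines the gauge one Euler step ahead, and the
cost of this point is the dissipation inequality. No duality,
subdifferentials, or Danskin's theorem are needed. The same step proves the
companion $\Linfty$ bound without Nagumo's theorem. A motor example with
nonlinear friction illustrates the argument.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

An open system started from rest defines an operator $\cG$ from inputs $w$
to outputs $z=\cG w$. Its incremental gain is the Lipschitz constant of this
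operator. A bound on the gain limits the effect of a disturbance around any
trajectory, and it is what the incremental small gain theorem asks of each
component of a feedback loop \cite[Chapter 3]{desoer}. The two gains of
interest here are
\begin{equation}
\|\cG\|_1=\sup_{0<\|w_1-w_2\|_1<\infty}
\frac{\|\cG w_1-\cG w_2\|_1}{\|w_1-w_2\|_1}
\end{equation}
and
\begin{equation}
\|\cG\|_\infty=\sup_{0<\|w_1-w_2\|_\infty<\infty}
\frac{\|\cG w_1-\cG w_2\|_\infty}{\|w_1-w_2\|_\infty},
\end{equation}
where $\|w\|_1=\int_0^\infty|w(t)|_1\,dt$ measures accumulated size and
$\|w\|_\infty=\sup_t|w(t)|_\infty$ measures peak size.

For positive linear systems both gains are given by linear programs
\cite{briat,rantzer}. The proof of the $\Lone$ bound is especially short in
that setting, because the storage function is linear on the non-negative
orthant. For nonlinear systems, contraction in an arbitrary norm leads to
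finite incremental gains \cite{davydov}. Invariant polyhedra are an
established tool for peak bounds of uncertain linear systems
\cite{blanchini-miani}.

Kousoulidis and Forni \cite{kf}, continuing their work on polyhedral
Lyapunov functions \cite{kf-lyap} (see also the thesis \cite{thesis}),
treated nonlinear systems with constant input and output matrices and with
Jacobian in a given polytope. Their main result, \cite[Theorem 1]{kf}, bounds
the incremental $\Lone$ gain using the gauge of a polytope as the storage
function. This gauge is the value of a linear program and is not
differentiable. Their proof first determines its subdifferential and its
directional derivatives exactly, by means of convex analysis, and then
estimates them.

The contribution of this paper is a proof of the same theorem in which these
objects are never computed. A dissipation inequality is an upper bound on
the storage a short time ahead. The storage is a minimum, so any feasible
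point gives an upper bound, and the conditions of \cite{kf} provide such a
point explicitly. The argument also gives the $\Linfty$ bound of
\cite[Theorem 2]{kf}. Both theorems are due to Kousoulidis and Forni, and
the use of Euler steps with polyhedral functions is classical
\cite{brayton,blanchini95,blanchini-miani}. Only the shorter route to the
theorems is claimed here.

Section~\ref{sec:gains} describes the systems and the dissipation
inequality. Section~\ref{sec:poly} states the results, proves them, and
compares the proofs with earlier ones. Section~\ref{sec:example} works
through an example.

{\small
\vspace{3mm}
\textbf{Notation:}
Inequalities between vectors or matrices hold entry by entry, and $\one$ is
a column of ones. The $j^{th}$ row and column of a matrix $V$ are $V^j$ and
$V_j$. Commas join blocks horizontally and semicolons join them vertically.
A square matrix is \emph{Metzler} if its off-diagonal entries are
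non-negative. We write $\Co$ for the convex hull and $[k]$ for
$\{1,\dots,k\}$. Single bars are vector norms and double bars are signal
norms. The positive and negative parts of a vector $w$ are
$w^\pm=\max(\pm w,0)$.
\par}

\section{Incremental Gains and Dissipation}
\label{sec:gains}

\subsection{Incremental Dynamics}

The systems under study are
\begin{equation}
\dot{x}=f(x)+Bw,\qquad z=Cx,\qquad x(0)=0,
\label{eq:system}
\end{equation}
with $x\in\R^n$, $w\in\R^{n_w}$, $z\in\R^{n_z}$. As in \cite{kf}, $f$ is
differentiable and there is a finite set $\cA=\{A_1,\dots,A_k\}$ such that
\begin{equation}
\partial f(x)\in\Co\cA\quad\text{for all }x\in\R^n.
\label{eq:relaxation}
\end{equation}
In particular $f$ is globally Lipschitz. Each locally integrable input
therefore produces a unique locally absolutely continuous solution on
$[0,\infty)$.

From now on $x=x_1-x_2$, $w=w_1-w_2$, and $z=Cx$ denote differences between
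two copies of \eqref{eq:system}. The velocity of $x$ is
\begin{equation}
v=f(x_1)-f(x_2)+Bw=Ax+Bw,
\label{eq:velocity}
\end{equation}
where $A=\int_0^1\partial f(x_2+sx)\,ds$. This matrix depends on $x_1$ and
$x_2$. It belongs to $\Co\cA$, being an average of elements of that compact
convex set.

\subsection{Dissipation Inequalities}
\label{sec:dissipation}

For a convex Lipschitz function $\psi$ of $x$, write
\begin{equation}
\dot\psi=\lim_{\tau\downarrow0}\frac{\psi(x+\tau v)-\psi(x)}{\tau}.
\label{eq:rate}
\end{equation}
The limit exists because the quotient is monotone in $\tau$ and bounded.
Along any two solutions,
\begin{equation}
\psi(x(T))-\psi(x(0))=\int_0^T\dot\psi\,dt.
\label{eq:integral}
\end{equation}
Indeed, $\psi(x(t))$ is absolutely continuous on $[0,T]$ since $\psi$ is
Lipschitz. For almost every $t$ we have
$x(t+\tau)=x(t)+\tau v(t)+o(\tau)$, and the last term changes $\psi$ only by
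$o(\tau)$. So the derivative of $\psi(x(t))$ equals \eqref{eq:rate} almost
everywhere.

The dissipation inequality for the incremental $\Lone$ gain
\cite{willems,kf} is
\begin{equation}
\dot\psi\le-|z|_1+\gamma_1|w|_1
\quad\text{for all }x_1,x_2,w_1,w_2.
\label{eq:dissipation}
\end{equation}
If $\psi\ge0$ and $\psi(0)=0$, then \eqref{eq:integral} and
\eqref{eq:dissipation} give
$\int_0^T|z|_1dt\le\gamma_1\int_0^T|w|_1dt$ for every $T$, and hence
$\|\cG\|_1\le\gamma_1$.

\section{Polyhedral Bounds on Gains}
\label{sec:poly}

\subsection{Polyhedral Preliminaries}
\label{sec:prelim}

A matrix $V\in\R^{n\times m}$ describes the polytope
$\cV=\Co\{V_1,\dots,V_m\}$, and a matrix $H\in\R^{m\times n}$ describes the
polyhedron $\cH=\{x:Hx\le\one\}$. Under the standing assumption of
\cite{kf} that $0\in\interior\cV$, the gauge of $\cV$ is
\begin{equation}
\psiV(x)=\min\{\one^Tp:\ Vp=x,\ p\ge0\}.
\label{eq:gauge}
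\end{equation}
The assumption makes this program feasible for every $x$. The minimum is
attained because its sublevel sets are compact. Clearly $\psiV\ge0$ and
$\psiV(0)=0$. Feasible points can be added and scaled, so $\psiV$ is
subadditive and positively homogeneous. It is therefore convex, and it is
Lipschitz because
\[
\psiV(x)-\psiV(y)\le\psiV(x-y)\le|x-y|_1\max_{j,\pm}\psiV(\pm e_j),
\]
where $e_1,\dots,e_n$ is the standard basis.

\subsection{Polyhedral Gain Conditions}

The following are Theorems 1 and 2 of \cite{kf}. There the bounds are
written as minimization problems. We state them for every feasible point,
which implies the bounds for the optimal values.

\begin{theorem}[Incremental $\Lone$ gain]
\label{thm:lone}
Let \eqref{eq:system} satisfy \eqref{eq:relaxation}. Take
$V\in\R^{n\times m}$ with $0\in\interior\cV$ and set
$\hat z_V=[|CV_1|_1,\dots,|CV_m|_1]$. Suppose that $\eta_w\in\R$,
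$\eta_z>0$, a non-negative $P\in\R^{m\times2n_w}$, and Metzler matrices
$M_1,\dots,M_k\in\R^{m\times m}$ satisfy, for all $i\in[k]$,
\begin{subequations}
\label{eq:lone}
\begin{align}
VP&=[B,-B], & \one^TP&=\eta_w\one^T, \label{eq:lone-input}\\
VM_i&=A_iV, & \one^TM_i&=-\eta_z\hat z_V. \label{eq:lone-state}
\end{align}
\end{subequations}
Then $\psi=\psiV/\eta_z$ satisfies \eqref{eq:dissipation} with
$\gamma_1=\eta_w/\eta_z$, and $\|\cG\|_1\le\eta_w/\eta_z$.
\hfill$\lrcorner$
\end{theorem}

\begin{theorem}[Incremental $\Linfty$ gain]
\label{thm:linfty}
Let \eqref{eq:system} satisfy \eqref{eq:relaxation}. Take
$H\in\R^{m\times n}$ and set $\hat w_H=[|H^1B|_1;\dots;|H^mB|_1]$. Suppose
that $\eta_z\in\R$, $\eta_w>0$, a non-negative $P\in\R^{2n_z\times m}$, and
Metzler matrices $M_1,\dots,M_k\in\R^{m\times m}$ satisfy, for all
$i\in[k]$,
\begin{subequations}
\label{eq:linfty}
\begin{align}
M_iH&=HA_i, & M_i\one&=-\eta_w\hat w_H, \label{eq:linfty-state}\\
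PH&=[C;-C], & P\one&=\eta_z\one. \label{eq:linfty-output}
\end{align}
\end{subequations}
Then $\|\cG\|_\infty\le\gamma_\infty=\eta_z/\eta_w$. In addition, for
$\cX=\cH/\eta_w$ and any two solutions of \eqref{eq:system},
\begin{subequations}
\label{eq:set}
\begin{align}
\|w\|_\infty\le1&\implies x(t)\in\cX\ \text{ for all }t\ge0,\\
x(t)\in\cX&\implies|z(t)|_\infty\le\gamma_\infty.
\end{align}
\end{subequations}
\hfill$\lrcorner$
\end{theorem}

To read \eqref{eq:lone}, think of $p$ in \eqref{eq:gauge} as masses placed
on the columns of $V$, so that $\psiV(x)$ is the least total mass that
produces $x$. The matrices $M_i$ imitate the internal dynamics by moving
mass between columns, and lose it at a rate of at least $\eta_z|z|_1$. The
matrix $P$ imitates the input by adding mass at the rate $\eta_w|w|_1$. The
dissipation inequality is the balance of these two rates.

The condition $0\in\interior\cV$ is not listed among the constraints of the
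minimization in \cite{kf}. The next statement shows that the gain bound is
valid even if that minimization is taken over all $V$. It is not used in the
proofs of the theorems.

\begin{proposition}[Arbitrary $V$]
\label{prop:any}
Under the other assumptions of Theorem~\ref{thm:lone}, the bound
$\|\cG\|_1\le\eta_w/\eta_z$ holds whether or not $0\in\interior\cV$.
\hfill$\lrcorner$
\end{proposition}

\subsection{Proofs}
\label{sec:proofs}

\noindent\emph{Proof of Theorem~\ref{thm:lone}:}
Fix $x_1,x_2,w_1,w_2$. Write the matrix in \eqref{eq:velocity} as a convex
combination $A=\sum_i\lambda_iA_i$ and put $M=\sum_i\lambda_iM_i$. The pair
$(A,M)$ satisfies \eqref{eq:lone-state} by linearity. Since $M$ is Metzler,
$I+\tau M\ge0$ for all small $\tau>0$.

Let $p$ attain the minimum in \eqref{eq:gauge}, and define
\[
p_\tau=(I+\tau M)p+\tau P[w^+;w^-].
\]
For small $\tau>0$, the left-hand equations of \eqref{eq:lone} give
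\begin{equation}
p_\tau\ge0,\qquad Vp_\tau=x+\tau(Ax+Bw).
\label{eq:feasible}
\end{equation}
So $p_\tau$ is feasible for the program that defines $\psiV(x+\tau v)$. The
right-hand equations of \eqref{eq:lone} give its cost:
\begin{equation}
\begin{split}
\psiV(x+\tau v)&\le\one^Tp_\tau\\
&=\psiV(x)-\tau\eta_z\hat z_Vp+\tau\eta_w|w|_1\\
&\le\psiV(x)-\tau\eta_z|z|_1+\tau\eta_w|w|_1,
\end{split}
\label{eq:step}
\end{equation}
where the last line uses $|z|_1=|\sum_jp_jCV_j|_1\le\hat z_Vp$. Subtract
$\psiV(x)$, divide by $\tau\eta_z$, and let $\tau\downarrow0$. This is
\eqref{eq:dissipation}, and the gain bound follows by integration as in
Section~\ref{sec:dissipation}.
\hfill$\Box$

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:linfty}:}
Fix $\rho\ge0$ and consider the convex Lipschitz function
\[
\psi(x)=\max\{\rho,H^1x,\dots,H^mx\}.
\]
Take any $x_1,x_2$ and any $w$ with $|w|_\infty\le\rho\eta_w$. Form $A$ and
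$M$ as above, so that $(A,M)$ satisfies \eqref{eq:linfty-state}. With
$r=\psi(x)\ge\rho$ we have $Hx\le r\one$ and
$HBw\le r\eta_w\hat w_H=-rM\one$. For small $\tau>0$ we again have
$I+\tau M\ge0$, and so
\begin{align*}
H(x+\tau v)&=(I+\tau M)Hx+\tau HBw\\
&\le r(I+\tau M)\one-\tau rM\one=r\one.
\end{align*}
Thus $\psi(x+\tau v)\le\psi(x)$ and $\dot\psi\le0$. By \eqref{eq:integral},
$\|w\|_\infty\le\rho\eta_w$ implies $\psi(x(t))\le\psi(0)=\rho$, that is,
$Hx(t)\le\rho\one$ for all $t\ge0$. Next, by \eqref{eq:linfty-output},
\[
Hx\le\rho\one\implies[z;-z]=PHx\le\rho\eta_z\one.
\]
The choice $\rho=1/\eta_w$ proves \eqref{eq:set}. The choice
$\rho=\|w\|_\infty/\eta_w$ proves the gain bound.
\hfill$\Box$

\medskip
\noindent\emph{Proof of Proposition~\ref{prop:any}:}
Now \eqref{eq:gauge} is feasible exactly on the cone $\cK=\{Vp:p\ge0\}$.
The computations \eqref{eq:feasible} and \eqref{eq:step} remain valid for
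every $x\in\cK$, $A\in\Co\cA$, and $w$, with $v=Ax+Bw$. On the subspace
$\cS=\cK\cap(-\cK)$ the function $\psiV$ is convex and Lipschitz, by the
argument of Section~\ref{sec:prelim} in a basis of $\cS$. The proof of
Theorem~\ref{thm:lone} therefore applies within $\cS$, once we know that
$x(t)\in\cS$ for all $t$.

For $x\in\cS$, apply \eqref{eq:feasible} to $(x,w)$ and to $(-x,-w)$. This
gives $x+\tau(Ax+Bw)\in\cS$. Hence $\cS$ contains the range of $B$ and is
invariant under every $A\in\Co\cA$. If $\Pi$ is the orthogonal projection
onto $\cS^\perp$, then along solutions $\Pi\dot x=\Pi A\,\Pi x$ almost
everywhere. Since $\Co\cA$ is bounded and $x(0)=0$, Gronwall's inequality
gives $\Pi x(t)=0$ for all $t$.
\hfill$\Box$

\begin{remark}
\label{rem:euler}
Inequality \eqref{eq:step} holds for every $\tau>0$ such that
$I+\tau M_i\ge0$ for all $i\in[k]$, and this range does not depend on the
states or inputs. Summing \eqref{eq:step} over time shows that, under the
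assumptions of Theorem~\ref{thm:lone}, the forward Euler discretization of
\eqref{eq:system} with any such step has incremental $\ell_1$ gain at most
$\eta_w/\eta_z$.
\end{remark}

\subsection{Comparison with Other Proofs}
\label{sec:comparison}

The only earlier proof of Theorem~\ref{thm:lone} that we know is the one by
Kousoulidis and Forni. Our comparison and numbering refer to the arXiv
version of \cite{kf}; we have not examined the proofs in the journal version
or in \cite{thesis}.

That proof begins by dualizing \eqref{eq:gauge}. It shows that the dual
feasible set is compact and obtains the subdifferential of $\psiV$ from
Danskin's theorem \cite[Proposition 1]{kf}. It expresses the directional
derivative as a maximum over the subdifferential, and dualizes again to turn
that maximum into a minimum. The derivative is then split into an input term
and a state term, which are bounded separately. For the state term, a maximum
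is passed through an integral and a convex combination. The autonomous
result in \cite[Propositions 1 and 4]{kf-lyap} avoids Danskin's theorem, but
still rests on duality and on the subdifferential formula.

In Section~\ref{sec:proofs} all these steps are replaced by the feasibility
check \eqref{eq:feasible}. They can be dropped because they establish exact
formulas for $\dot\psi$, whereas the theorem needs only an upper bound. The
only analysis left is the fundamental theorem of calculus, in
\eqref{eq:velocity} and \eqref{eq:integral}. For Theorem~\ref{thm:linfty},
one vector inequality replaces Nagumo's theorem and the facet by facet
estimates of \cite{kf}.

Several ingredients are kept from \cite{kf}: the averaged Jacobian, the
optimal $p$, the non-negative representation of $w$, and the triangle
inequality for $|z|_1$. That paper also makes $M_i$ non-negative by a
diagonal shift, which is the property $I+\tau M_i\ge0$ in another form. The
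same kind of shift underlies the description of contraction in the $1$- and
$\infty$-norms in \cite{kuang}.

Testing a polyhedral function on an Euler step goes back to Brayton and Tong
\cite{brayton} and to the Euler auxiliary system of Blanchini
\cite{blanchini95,blanchini-miani}. It is also the idea behind logarithmic
norms \cite{desoer,davydov}. The interpretation of $AV=VM$ as a positive
system in the coordinates $p$ comes from positive realization theory
\cite{benvenuti}. In those coordinates $\one^Tp$ is a linear storage function
of the kind used in \cite[Lemma 1]{briat} and
\cite[Theorems 5 and 6]{rantzer}. Our proofs borrow these ideas but invoke
none of these results.

\section{Example}
\label{sec:example}

We take the nominal DC motor of \cite[Section 5.1]{kf}, with speed $\omega$
and current $c$, and make its friction nonlinear:
\[
\dot\omega=-g(\omega)+c,\quad
\dot c=-0.02\,\omega-2c+w,\quad z=\omega.
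\]
Here $g$ is differentiable with $10\le g'\le20$, so \eqref{eq:relaxation}
holds with the two matrices
\[
A(\sigma)=\begin{bmatrix}-\sigma&1\\-0.02&-2\end{bmatrix},
\qquad\sigma\in\{10,20\}.
\]
With $a=(\sigma+10)/2$ and $b=(\sigma-10)/2$, choose
\[
V=\begin{bmatrix}\tfrac12&0&-\tfrac12&0\\0&1&0&-1\end{bmatrix},
\]
\[
M(\sigma)=\begin{bmatrix}
-a&2&b&0\\0&-2&0.01&0\\b&0&-a&2\\0.01&0&0&-2
\end{bmatrix},\quad
P=\begin{bmatrix}0&0\\1&0\\0&0\\0&1\end{bmatrix}.
\]
Then $\hat z_V=[\tfrac12,0,\tfrac12,0]$, and \eqref{eq:lone} holds with
$\eta_w=1$ and $\eta_z=19.98$. Theorem~\ref{thm:lone} gives
$\|\cG\|_1\le1/19.98$ for every such $g$.

Writing $\omega$, $c$, $w$ for increments, the gauge is
$\psiV(x)=2|\omega|+|c|$. For $0<\tau\le1/15$ and $\sigma\in[10,20]$,
inequality \eqref{eq:step} reads
\begin{multline*}
2|(1-\tau\sigma)\omega+\tau c|+|(1-2\tau)c-0.02\tau\omega+\tau w|\\
\le2|\omega|+|c|-19.98\,\tau|\omega|+\tau|w|,
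\end{multline*}
which can be confirmed directly from $|1-\tau\sigma|\le1-10\tau$.

For $g(\omega)=10\omega$ the transfer function is $1/(s^2+12s+20.02)$. Its
impulse response is non-negative, so its gain is $1/20.02$. The bound is
therefore within $0.3\%$ of the best one valid for all these friction laws.

\section{Conclusions}
\label{sec:conclusions}

For systems of the form \eqref{eq:system} with Jacobian in a polytope, the
$\Lone$ theorem of Kousoulidis and Forni follows from one feasible point of
the linear program that defines the storage function. The same Euler step
proves their $\Linfty$ theorem, and it carries the $\Lone$ bound unchanged to
Euler discretizations with a small enough step. The conditions themselves are
those of \cite{kf}, so the algorithms developed there apply as they stand.
Finding a good polytope remains a nonconvex problem, which this paper does
not address.

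\end{document}
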